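# Entanglement Improves Block Coding over Every Nontrivial Binary-input Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared entanglement is known to lower the error probability of classical communication over certain channels that were designed for the purpose. We show that it does so over ordinary channels. For every discrete memoryless channel with binary input that is neither noiseless nor useless, and for every sufficiently large blocklength, at most three ebits suffice to beat the best classical code for either three or five equiprobable messages. For pairwise reversible binary-input channels, which include the binary symmetric and binary erasure channels, the error probability falls by a factor exponential in the blocklength. This gain comes from a Kochen-Specker set: Mermin's star yields an entanglement-assisted binary code of length 16 with five messages and distance 10, which the Plotkin bound forbids classically. For these channels we determine the exact error exponent with maximally entangled assistance for every fixed number of messages other than three, and show that the five-message gain survives a small constant amount of noise in the shared states. Finally, for channels with a transitive symmetry on the inputs whose nonzero probabilities depend only on the output, one ebit helps whenever any non-signalling box does. In particular, one ebit helps to send $q^k$ messages through $n$ uses of a $q$-ary erasure channel exactly when no MDS code with those parameters exists.

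## 1 Introduction

Once a nonclassical resource has been shown to help with a task, one wants to know how much of the help depends on the task having been fitted to the resource. Classical communication assisted by entanglement is a case in point. Entanglement leaves the capacity of a classical channel unchanged [1]. It can nevertheless increase the number of messages sent without error [2, 3, 4], and the probability of correctly sending a fixed number of messages [5, 6, 7]. The channels in these works are built for the purpose, typically from a Kochen-Specker (KS) set, an orthogonality graph or a Bell inequality.

Yadavalli and Kunjwal [8] placed such protocols in a common framework and showed that any advantage witnesses preparation contextuality. They asked whether the advantage extends beyond channels whose hypergraphs are KS-uncolourable, and which output-uniform channels admit one. The first question can be answered in the letter by adding a little uniform noise to a known example. Its substance is whether contextuality is of any use on a channel that one is simply given, such as $n$ uses of a binary symmetric channel. Leung *et al.* [3] also point to the finite-blocklength advantage as something to be characterized.

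For non-signalling assistance much is known. The optimal error probability is given by a linear program [9], the success probability rises by a factor of at most $e/(e-1)$ [10], and the zero-rate error exponent of the binary symmetric channel doubles (see Ref. [11]). There is no gain for a probabilistically matched source and channel [12]. For entanglement these results give only upper bounds on the gain. Gains from entanglement are known when the sender has causal knowledge of a channel state [13], but we use no such knowledge, no feedback and no side channel.

One difficulty is that optimal classical codes are almost never known. We deal with it in two ways. We beat a bound that all classical codes obey, or we improve an optimal code while knowing little about it. Our results are the following.

- **Every nontrivial binary-input channel admits an advantage** at all large blocklengths, for three messages with one ebit or for five messages with three ebits (Theorem 4). Noiseless and useless channels are the only exceptions.

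- **The advantage can be exponential.** For every nontrivial pairwise reversible binary-input channel, three ebits multiply the five-message error exponent by $25/24$. For $M\ne3$ messages we find the best exponent achievable with maximally entangled states (Theorem 1). An exponential gain also occurs for larger alphabets, under reversibility and a nondegeneracy condition (Theorem 2). The five-message gain is robust to noise in the shared states (Proposition 3).

- **For flat, input-transitive channels, one ebit helps if and only if some non-signalling box does** (Theorem 3). This decides the question at every blocklength and rate for erasure channels, in terms of the existence of classical codes. It also answers the second question of Ref. [8] for channels with vertex-transitive hypergraphs.

Section 2 recalls classical facts and Mermin's star, and Section 3 sets up assisted codes. Section 4 constructs the star code and derives the exponents. Section 5 treats flat channels, and Section 6 general binary-input channels. Section 7 lists what remains open. The longer proofs are in the appendices.

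## 2 Preliminaries

### 2.1 Classical channels and block codes

A channel $\mathcal N$ has finite input and output alphabets $X,Y$ and probabilities $\mathcal N(y|x)$. As in Ref. [8], let $Y_x=\{y:\mathcal N(y|x)>0\}$ and $X_y=\{x:\mathcal N(y|x)>0\}$. We assume every $X_y$ is nonempty. Two inputs are *confusable* if their supports meet. A binary-input channel is *nontrivial* if its two inputs are confusable and have different output distributions.

Using the channel $n$ times gives the channel $\mathcal N^n(y|x)=\prod_i\mathcal N(y_i|x_i)$. Messages are always equiprobable. A classical code for $M\ge2$ messages is a list $\mathcal C=(x_1,\dots,x_M)$ of words in $X^n$. Under maximum-likelihood decoding its success probability is
$$S(\mathcal C)=\frac1M\sum_y\max_m\mathcal N^n(y|x_m).$$
We write $\varepsilon_{\rm Cl}(n,M)=1-\max_{\mathcal C}S(\mathcal C)$. Shared randomness does not lower this quantity. By Ref. [8], any protocol that does lower it witnesses preparation contextuality.

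### 2.2 Classical error exponents

Suppose that all pairs of inputs are confusable. For $a,b\in X$ and $s\in[0,1]$, let
$$\mu_{ab}(s)=-\ln\sum_{y\in Y_a\cap Y_b}\mathcal N(y|a)^{1-s}\mathcal N(y|b)^s,\qquad d(a,b)=\mu_{ab}(\tfrac12).$$
Each $\mu_{ab}$ is nonnegative and concave, and $d$ is the Bhattacharyya distance. Define the overlap of two words by $\omega(x,x')=\sum_y\min\{\mathcal N^n(y|x),\mathcal N^n(y|x')\}$. Shannon, Gallager and Berlekamp [14, Part I, Theorem 5 and its corollary] showed that, uniformly in $x,x'$,
$$-\ln\omega(x,x')=\max_{s}\sum_{i=1}^n\mu_{x_ix_i'}(s)+o(n).\tag{1}$$
Comparing the terms for each $y$ shows that every code satisfies
$$\max_{m<m'}\omega(x_m,x_{m'})\le M\big(1-S(\mathcal C)\big)\le\sum_{m<m'}\omega(x_m,x_{m'}).\tag{2}$$

The channel is *pairwise reversible* if every $\mu_{ab}$ is maximal at $s=1/2$. This holds whenever any two rows of the channel are exchanged by some permutation of the outputs. For pairwise reversible channels [14, Part II],
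$$\mathcal E_{\rm Cl}(M):=\lim_{n\to\infty}-\frac1n\ln\varepsilon_{\rm Cl}(n,M)=\max_k\frac{k^Tdk}{M(M-1)},\tag{3}$$
where $k$ ranges over vectors in $\mathbb Z_{\ge0}^X$ with sum $M$. Indeed, a coordinate in which $k_a$ codewords carry the letter $a$ contributes $k^Tdk$ to the sum of distances over ordered pairs. Using all permutations of the best such column makes the distances equal. Eqs. (1) and (2) then give Eq. (3).

### 2.3 Contextuality: Mermin's star

We use the ten three-qubit Pauli observables of Mermin's proof of the KS theorem [15], with the following signs. The entry in row $m$ and column $j$ is denoted $O_{mj}$.

| | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| **1** | | $\sf XXX$ | $\sf XYY$ | $\sf YXY$ | $\sf YYX$ |
| **2** | $-\sf XXX$ | | $\sf XII$ | $\sf IXI$ | $\sf IIX$ |
| **3** | $-\sf XYY$ | $-\sf XII$ | | $\sf IIY$ | $-\sf IYI$ |
| **4** | $-\sf YXY$ | $-\sf IXI$ | $-\sf IIY$ | | $\sf YII$ |
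| **5** | $-\sf YYX$ | $-\sf IIX$ | $\sf IYI$ | $-\sf YII$ | |

The four entries in each row commute, and
$$O_{jm}=-O_{mj},\qquad\prod_{j\ne m}O_{mj}=-\mathbb 1.\tag{4}$$
No array of numbers $\pm1$ satisfies Eq. (4). The product of all twenty entries would be $+1$ by the first relation and $-1$ by the second.

## 3 Block codes assisted by entanglement

### 3.1 Success probability

We apply the general protocol of Ref. [8] to $\mathcal N^n$. Alice chooses a measurement according to her message $m$ and sends its outcome $x$ through the channel. Bob chooses a measurement according to the output $y$, and its outcome $m'$ is his guess. If the shared resource produces the non-signalling correlations $p(x,m'|m,y)$, then
$$S=\frac1M\sum_{m,x,y}\mathcal N^n(y|x)\,p(x,m|m,y).\tag{5}$$

All our constructions use a maximally entangled state of some finite rank $D$. Write $\tau=\mathrm{Tr}/D$. Let Alice's POVMs be the transposes of $\{E^m_x\}_x$, and let Bob's be $\{\Lambda^y_m\}_m$. Then
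$$S=\frac1M\sum_{y,m}\tau(A^y_m\Lambda^y_m),\qquad A^y_m=\sum_x\mathcal N^n(y|x)E^m_x.\tag{6}$$
Let $\varepsilon_{\rm ME}(n,M)$ be the infimum of $1-S$ over all $D$ and all POVMs, and let $\mathcal E_{\rm ME}(M)=\liminf_n-\frac1n\ln\varepsilon_{\rm ME}(n,M)$.

We will use Helstrom's formula [16]:
$$\max_{0\le\Lambda\le\mathbb 1}\big[\tau(A\Lambda)+\tau(A'(\mathbb 1-\Lambda))\big]=\tfrac12\big(\tau A+\tau A'+\tau|A-A'|\big).\tag{7}$$

### 3.2 Projective codes

A *projective code* is a family of projective measurements $\{P^m_x\}_{x\in X^n}$, one for each message. For $m\ne m'$, call $(m,x)$ and $(m',x')$ *linked* if $P^m_xP^{m'}_{x'}\ne0$. Only linked words need to be far apart, because Bob can distinguish the others perfectly. This idea is due to Cubitt *et al.* [2] and also underlies quantum graph homomorphisms [17]. The next lemma adapts it to channels in which all words are confusable.

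**Lemma 1.** *Suppose a projective code has $L$ unordered linked pairs, each satisfying $\sum_id(x_i,x_i')\ge\Delta$. Then Bob can decode with error probability at most $Le^{-\Delta}$.*

*Proof.* Let $\beta(y)$ be the maximum of $\min\{\mathcal N^n(y|x),\mathcal N^n(y|x')\}$ over linked pairs. Let $\Lambda^y_m$ be the sum of the $P^m_x$ with $\mathcal N^n(y|x)>\beta(y)$. No linked pair has both likelihoods above $\beta(y)$, so these projectors are mutually orthogonal. Complete them to a measurement in any way.

For each message, the probability of receiving $y$ and erring is at most $\sum_x\beta(y)\tau(P^m_x)=\beta(y)$. Finally,
$$\sum_y\beta(y)\le\sum_{\rm linked}\sum_y\sqrt{\mathcal N^n(y|x)\,\mathcal N^n(y|x')}\le Le^{-\Delta}.\qquad\square$$

## 4 A Kochen-Specker set beats the Plotkin bound

### 4.1 The star code

A binary coordinate separates at most six of the ten pairs among five words. Hence five words of length $n$ include two at Hamming distance at most $3n/5$. This is Plotkin's bound [18], and for $n=16$ it limits the minimum distance to 9. The loss comes from parity, since five signs cannot sum to zero. Five $\pm1$-valued observables can. Cui *et al.* [19] use entanglement to remove a similar parity obstruction for perfect matchings.

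Let $z_1,\dots,z_5$ be the fifth roots of unity in $\mathbb F_{16}$, and for $m\ne j$ put $f_{mj}=1/(z_m+z_j)$. These elements have two properties.

1. They are distinct for the ten unordered pairs. If two different pairs had equal sums, they would be disjoint. Since $\sum_jz_j=0$, the remaining root would then vanish.
2. They satisfy $\sum_{j\ne m}f_{mj}=z_m^{-1}\sum_{\zeta^5=1,\,\zeta\ne1}(1+\zeta)^{-1}=0$. The terms for $\zeta$ and $\zeta^{-1}$ add to 1, and there are two such pairs.

Index the coordinates by $t\in\mathbb F_{16}$ and set $\chi_{mj}(t)=(-1)^{\mathrm{tr}(f_{mj}t)}$, where $\mathrm{tr}$ is the trace to $\mathbb F_2$. The ten functions $\chi_{mj}=\chi_{jm}$ are orthogonal and have mean zero. By the second property, $\prod_{j\ne m}\chi_{mj}=1$.

To send $m$, Alice measures row $m$ of the star. She obtains signs $a=(a_j)_{j\ne m}$ with product $-1$ and transmits
$$c^m_a(t)=\frac12\sum_{j\ne m}a_j\,\chi_{mj}(t).\tag{8}$$

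**Proposition 1.** *Eq. (8) defines a projective code on $\mathbb C^8$ for five messages, with words in $\{\pm1\}^{16}$. Each word has eight entries of each sign. Linked words are at Hamming distance exactly 10, and there are at most 320 linked pairs.*

*Proof.* The four terms $a_j\chi_{mj}(t)$ are signs with product $-1$, so their sum is $\pm2$. The words are balanced because each $\chi_{mj}$ has mean zero.

Suppose the projectors for outcome $a$ of row $m$ and outcome $a'$ of row $m'$ are not orthogonal. Then $O_{mm'}=-O_{m'm}$ forces $a_{m'}=-a'_m$. The two words have only the character $\chi_{mm'}$ in common, so
$$\sum_tc^m_a(t)\,c^{m'}_{a'}(t)=\tfrac{16}{4}\,a_{m'}a'_m=-4.$$
This means distance 10. Each of the ten pairs of messages has at most $8\cdot4$ linked pairs. $\square$

It matters that the distance is 10 for *every* linked pair. A code that had this distance only on average would, after repetition, have its error probability dominated by its closest pairs.

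### 4.2 The advantage is exponential

The star allows half-integer entries in Eq. (3).

**Proposition 2.** *Suppose all pairs of inputs of $\mathcal N$ are confusable. Let $k\in\frac12\mathbb Z^X_{\ge0}$ have sum $M$, with every non-integer entry at least $5/2$. Then*
$$\mathcal E_{\rm ME}(M)\ge\frac{k^Tdk}{M(M-1)},$$
*and the number of ebits needed does not depend on $n$.*

*Proof.* The number of non-integer entries is even. Pair the corresponding letters as $(a_1,b_1),\dots,(a_g,b_g)$, and set aside $g$ groups of five messages. Index the coordinates by $(t_1,\dots,t_g)\in\mathbb F_{16}^g$. Group $h$ uses its own copy of the star code in the variable $t_h$, with $a_h,b_h$ in place of $\pm1$. Each remaining message sends a constant word. Choose these constants so that the letter distributions $\pi_m$ of the messages satisfy $\sum_m\pi_m=k$.

If $m\ne m'$ are not in a common group, their words have joint type $\pi_m\otimes\pi_{m'}$. Their distance per letter is then $\pi_m^Td\pi_{m'}$.

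Within group $h$, linked words have distance $\frac58d(a_h,b_h)$ per letter. The twenty ordered pairs therefore contribute $\frac{25}2d(a_h,b_h)$. This equals the sum of $\pi_m^Td\pi_{m'}$ over all twenty-five pairs in the group, diagonal included. For a constant word, $\pi_m^Td\pi_m=0$. So the distances per letter, summed over ordered pairs of distinct messages, total $k^Tdk$.

Now concatenate the $M!$ codes obtained by permuting the roles of the messages, using separate entangled states. Outcomes of the product are linked only if they are linked in every factor. Hence every linked pair has distance $k^Tdk/(M(M-1))$ per letter. Repeating each word leaves the measurements and the number of linked pairs unchanged. Lemma 1 gives the claim. $\square$

**Theorem 1.** *Let $\mathcal N$ be a nontrivial, pairwise reversible binary-input channel, and let $B=d(0,1)$. For every $M\ge2$ other than $3$,*
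$$\lim_{n\to\infty}-\frac1n\ln\varepsilon_{\rm ME}(n,M)=\frac{M}{2(M-1)}\,B.$$
*For every odd $M\ge5$ this exceeds $\mathcal E_{\rm Cl}(M)=\frac{M+1}{2M}B$. In particular, three ebits suffice to send five messages with error probability at most $320\,e^{-10B\lfloor n/16\rfloor}$, whereas $\varepsilon_{\rm Cl}(n,5)=e^{-3Bn/5+o(n)}$.*

*Proof.* The classical exponent is Eq. (3). Achievability is Proposition 2 with $k=(M/2,M/2)$. The explicit bound is Lemma 1 applied to the repeated star code. The converse, for arbitrary POVMs in any dimension, is proved in Appendix A. $\square$

For the binary symmetric channel with crossover probability $p\in(0,\frac12)$, we have $B=-\ln\big(2\sqrt{p(1-p)}\big)$. For the binary erasure channel with erasure probability $p\in(0,1)$, we have $B=-\ln p$. In both cases the error probability falls by a factor $e^{Bn/40-o(n)}$. For the binary symmetric channel, every hyperedge of $\mathcal N^n$ is the whole input set, so its hypergraph is KS-colourable. The KS set enters only through the code.

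### 4.3 Larger alphabets

**Theorem 2.** *Let $\mathcal N$ be pairwise reversible, with all pairs of inputs confusable and $d\ne0$. Suppose $\pi^Td\pi$ has a unique maximizer $\pi_*$ among distributions on $X$, and that $(d\pi_*)_a<\pi_*^Td\pi_*$ whenever $\pi_*(a)=0$. Then $\mathcal E_{\rm ME}(M)>\mathcal E_{\rm Cl}(M)$ for infinitely many $M$.*

The hypotheses hold when $d$ is a positive constant off the diagonal. This covers all $q$-ary symmetric and $q$-ary erasure channels that are neither noiseless nor useless.

*Proof.* Let $G(M)$ be the maximum of $\pi^Td\pi$ over distributions with denominator $M$. Then $\mathcal E_{\rm Cl}(M)=\frac M{M-1}G(M)$, and $G(M)\to G_*:=\pi_*^Td\pi_*>0$.

Let $l$ be an optimal integer vector in Eq. (3) for $2M$ messages. By uniqueness, $l/(2M)\to\pi_*$. Moving one unit of $l$ from a letter $a$ outside the support of $\pi_*$ to a letter $b$ inside it changes $l^Tdl$ by
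$$2\big[(dl)_b-(dl)_a-d(a,b)\big].$$
Since $(d\pi_*)_b=G_*>(d\pi_*)_a$, this is positive for large $M$. So for large $M$ the vector $l$ vanishes off the support of $\pi_*$ and is at least 5 on it. Proposition 2 with $k=l/2$ now gives $\mathcal E_{\rm ME}(M)\ge\frac M{M-1}G(2M)$.

If the theorem failed, we would have $G(M)\ge G(2M)\ge G(4M)\ge\cdots$ for all large $M$, and hence $G(M)=G_*$. Then $M\pi_*$ would be an integer vector for two consecutive values of $M$. So $\pi_*$ would be a point mass and $G_*=0$, a contradiction. $\square$

### 4.4 The advantage is robust to noise

A motivation of Ref. [8] was that the zero-error advantage of a KS set is lost under any amount of generic noise. The exponential advantage is not, provided fresh copies of the noisy state are available.

**Proposition 3.** *In the setting of Theorem 1, for every $\delta>0$ there is $\eta>0$ with the following property. Let $\rho$ be any state on $\mathbb C^8\otimes\mathbb C^8$ within trace distance $\eta$ of three ebits. Let Alice's effects be within $\eta$ in norm of those of the star. Then, with at most $n/16$ independent copies of $\rho$ and an ideal joint measurement for Bob, five messages can be sent with error exponent at least $\frac58B-\delta$.*

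*Proof.* Repeat each star word $r$ times. Let $\sigma_m$ be the state of Bob's quantum system together with the channel output, given message $m$. Write $F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1$. In the ideal case $\sqrt{A^y_m}=\sum_x\sqrt{\mathcal N^{16r}(y|x)}\,P^m_x$, so the triangle inequality gives $F(\sigma_m,\sigma_{m'})\le32e^{-10rB}$.

Fix $r$ so large that this is strictly less than $F_0=e^{-16r(5B/8-\delta)}$. By continuity, the fidelities stay below $F_0$ when $\eta$ is small.

Now send the same message in $R=\lfloor n/(16r)\rfloor$ such blocks, each with a fresh copy of $\rho$. Barnum and Knill [20] showed that $M$ equiprobable states can be discriminated with error at most $\frac1M\sum_{m\ne m'}F(\sigma_m,\sigma_{m'})$. Since $F$ is multiplicative under tensor products, the error is at most $4F_0^R$. $\square$

## 5 One ebit versus non-signalling boxes

### 5.1 Ties in classical decoding give a quantum advantage

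The next lemma improves an optimal classical code without identifying it. A small rotation of one of Alice's measurements costs only at second order. Where Bob faces a tie, it gains at first order.

**Lemma 2.** *Let $\mathcal C$ and $\mathcal C'$ be optimal classical codes for $M$ messages over any channel, and let $y$ be an output. Suppose that in each code the largest likelihood of $y$ is attained by at least two messages. Suppose also that these largest likelihoods $v,v'$ differ, where one may be zero. Then one ebit raises the success probability by at least $(v-v')^2/(16M)$.*

*Proof.* Relabel the messages of each code so that 1 and 2 are tied at $y$ in both. For $m\ne1$, Alice measures her qubit in the computational basis. For $m=1$, she uses that basis rotated by an angle $\theta$. On outcome 0 she sends the codeword from $\mathcal C$, and on outcome 1 the codeword from $\mathcal C'$.

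At every output other than $y$, Bob measures in the computational basis and applies the maximum-likelihood decoder of the corresponding code. His outcome differs from Alice's only when $m=1$, and then with probability $\sin^2\theta$. So the contribution of these outputs to $MS$ is at most $\sin^2\theta$ below its value at $\theta=0$.

At $y$, we have $A_2^y=\mathrm{diag}(v,v')$, and $A_1^y$ is its rotation by $\theta$. Their difference has eigenvalues $\pm(v-v')\sin\theta$. By Eq. (7), Bob can obtain $\frac12(v+v')+\frac12|(v-v')\sin\theta|$ from this output.

At $\theta=0$ the total is the classical optimum. Choosing $\sin\theta=|v-v'|/4$ gives the stated gain. $\square$

For example, take four uses of a binary symmetric channel with $0<p<\frac12$, and the code $\{0000,1100,0111\}$. Thirteen outputs lie within distance 1 of the code, and the other three lie at distance 2. This is optimal, since any three words include two at distance at most 2, whose balls of radius 1 share at least two points. The output $1000$ is a tie at distance 1. For the translate of the code by $0010$, it is a tie at distance 2. So one ebit already helps at $n=4$, $M=3$.

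### 5.2 Flat channels with a transitive symmetry

Call a channel *flat* if $\mathcal N(y|x)=w(y)$ for all $x\in X_y$. This includes the output-uniform regular channels of Ref. [8].

Suppose a group acts on inputs and outputs and preserves $\mathcal N$. Say that message $m$ of a code *covers* $y$ if $x_m\in X_y$. Call a code *tight* if, in each orbit of outputs, either no output is covered twice or every output is covered. This is close to the generalized quasi-perfect codes of Ref. [21], which are known to meet the non-signalling bound.

**Theorem 3.** *Let $\mathcal N$ be a flat channel with a symmetry group that is transitive on inputs, and let $M\ge2$. The following are equivalent.*

1. *One ebit strictly increases the optimal success probability for $M$ messages.*
2. *Some non-signalling box strictly increases it.*
3. *There is no tight code for $M$ messages.*

*Proof.* Clearly 1 implies 2.

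For a non-signalling box, put $h(y)=\sum_m\sum_{x\in X_y}p(x,m|m,y)$, so that $MS=\sum_yw(y)h(y)$. Bob's marginal does not depend on the message, so $h(y)\le1$. Alice's marginal does not depend on $y$, so $h(y)\le\sum_m\sum_{x\in X_y}p(x|m)$.

On an orbit $\mathcal O$ the weight $w$ is constant. By transitivity, each input lies in $X_y$ for the same number $r_{\mathcal O}$ of outputs $y\in\mathcal O$. Therefore
$$MS\le\sum_{\mathcal O}w(\mathcal O)\min\{|\mathcal O|,\,Mr_{\mathcal O}\}.$$
A tight code attains this bound, so 2 implies 3.

Finally, assume 3 and take an optimal code $\mathcal C$. It covers some output $y$ twice and leaves some output $gy$ of the same orbit uncovered. The code $g^{-1}\mathcal C$ is also optimal, and all its messages give $y$ likelihood zero. Lemma 2 applies with $v=w(y)$ and $v'=0$. $\square$

**Corollary.** *Consider $n$ uses of a $q$-ary erasure channel with erasure probability in $(0,1)$.*

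1. *For $M=q^k$ with $1\le k\le n$, one ebit helps if and only if there is no MDS code, linear or not, with $q^k$ words of length $n$.*
2. *For $q=2$, one ebit helps whenever $3\le M\le2^{n-2}$.*

*Proof.* The channel $\mathcal N^n$ is flat and invariant under translations, and the orbits are the erasure patterns. So a code is tight exactly when its projection on each set of coordinates is injective or surjective. For $M=q^k$ this says that every projection on $k$ coordinates is bijective, which is the MDS property.

For the second part, let $k=\lceil\log_2M\rceil$, so that $2\le k\le n-2$. A tight code is injective on every $k$ coordinates. Its restriction to $k+2$ coordinates therefore has distance at least 3. Since $M>2^{k-1}$, three words agree on the first $k-2$ of these coordinates. They would have pairwise distance at least 3 on the remaining four, where the three distances sum to at most 8. $\square$

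## 6 Every nontrivial binary-input channel admits an advantage

**Theorem 4.** *For a channel $\mathcal N$ with binary input, the following are equivalent.*

1. *$\mathcal N$ is nontrivial.*
2. *There is $M\in\{3,5\}$ such that $\varepsilon_{\rm ME}(n,M)<\varepsilon_{\rm Cl}(n,M)$ for all sufficiently large $n$.*
3. *A non-signalling box lowers the optimal error probability for some $n$ and $M$.*

*In statement 2 one can take $M=5$ and three ebits if $\mathcal N$ is pairwise reversible, and $M=3$ and one ebit otherwise.*

*Proof.* Clearly 2 implies 3.

Eq. (5) and no-signalling give $S\le\frac1M\sum_y\max_x\mathcal N^n(y|x)$. If the two rows of $\mathcal N$ are equal, this gives $S\le1/M$. If they have disjoint supports, it gives $S\le\min\{1,2^n/M\}$. Classical codes attain both bounds, so 3 implies 1.

Now let $\mathcal N$ be nontrivial. Write $\mu=\mu_{01}$, $B=\mu(\frac12)>0$ and $C=\max_s\mu(s)$. If $C=B$, the channel is pairwise reversible and Theorem 1 applies. So assume $C>B$. There are two possibilities.

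*The likelihood ratio is not constant on $Y_0\cap Y_1$.* Then $\mu$ is strictly concave. At its maximizer $s_*\ne\frac12$ we have $2B>\mu(s_*)+\mu(1-s_*)\ge C$.

*The likelihood ratio is constant on $Y_0\cap Y_1$.* Then $\mu$ is affine. Merging outputs with equal likelihood ratio changes no optimal success probability, since Bob can undo it with local randomness. We may therefore assume that input $a$ is erased with probability $p_a\in(0,1]$ and revealed otherwise. Since $C>B$, we have $p_0\ne p_1$. If both are less than 1, then again $C<2B$. If one equals 1, the channel is a Z-channel.

Appendix B treats $B<C<2B$, and Appendix C treats the Z-channel. $\square$

The argument in Appendix B rests on the following observation. In an optimal code for three messages, two of the codewords can each be changed independently without affecting optimality. Alice chooses between the alternatives by measuring $\sf Z$ for one message and $\sf X$ for the other, as in the protocol of Prevedel *et al.* [5]. A classical collision between the two messages then becomes a pair of non-orthogonal states, which Bob confuses less often.

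## 7 Discussion and outlook

Contextuality helps in one-shot classical communication without any KS structure in the channel. For binary inputs, the only requirement is that the channel be neither noiseless nor useless. For the symmetric and erasure channels, a fixed three-qubit KS set gives a gain that grows exponentially with the blocklength. Several questions remain open.

1. We have not proved Theorem 4 for arbitrary input alphabets. The bound in its proof shows that no assistance helps if there are $\sum_y\max_x\mathcal N(y|x)$ pairwise non-confusable inputs. Does entanglement help, at some blocklength, for every other channel?

2. The converse in Theorem 1 is for maximally entangled states. Can other states do better? We have also not determined the exponent for $M=3$.

3. Our exponents concern a fixed number of messages, and the ratio $M^2/(M^2-1)$ between them tends to 1. We make no claim about the reliability function at positive rates.

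4. The one-ebit gains are strict, but the bounds we prove for them are small. How large are they really? Does Theorem 3 extend to the binary symmetric channel, with quasi-perfect codes as the only exceptions?

## References

[1] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, IEEE Trans. Inf. Theory **48**, 2637 (2002).

[2] T. S. Cubitt, D. Leung, W. Matthews and A. Winter, Phys. Rev. Lett. **104**, 230503 (2010).

[3] D. Leung, L. Mančinska, W. Matthews, M. Ozols and A. Roy, Commun. Math. Phys. **311**, 97 (2012).

[4] J. Briët, H. Buhrman and D. Gijswijt, *Violating the Shannon capacity of metric graphs with entanglement*, arXiv:1207.1779.

[5] R. Prevedel, Y. Lu, W. Matthews, R. Kaltenbaek and K. J. Resch, Phys. Rev. Lett. **106**, 110505 (2011).

[6] B. Hemenway, C. A. Miller, Y. Shi and M. Wootters, *On optimal entanglement assisted one-shot classical communication*, arXiv:1201.1521.

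[7] K. Agarwal *et al.*, *Nonlocality-assisted enhancement of error-free communication in noisy classical channels*, arXiv:2412.04779.

[8] S. A. Yadavalli and R. Kunjwal, *Contextuality in entanglement-assisted one-shot classical communication*, arXiv:2006.00469.

[9] W. Matthews, IEEE Trans. Inf. Theory **58**, 7036 (2012).

[10] S. Barman and O. Fawzi, *Algorithmic aspects of optimal channel coding*, arXiv:1508.04095.

[11] T. Shariat, M. Hoogsteder-Riera and M. Tomamichel, *Monotonicity of the Rényi channel capacity under non-signaling assisted channel simulation*, arXiv:2609.34213.

[12] A. Dhingra and A. A. Kulkarni, *No coding advantage implies no no-signaling advantage*, arXiv:2612.30675.

[13] Y. Yao and S. A. Jafar, *Quantum entanglement assistance improves the capacity and activates the zero-error capacity of classical channels with causal CSIT*, arXiv:2603.20416.

[14] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, Inf. Control **10**, 65 (Part I) and 522 (Part II) (1967).

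[15] N. D. Mermin, Rev. Mod. Phys. **65**, 803 (1993).

[16] C. W. Helstrom, *Quantum Detection and Estimation Theory* (Academic Press, 1976).

[17] L. Mančinska and D. E. Roberson, J. Combin. Theory Ser. B **118**, 228 (2016).

[18] M. Plotkin, IRE Trans. Inf. Theory **6**, 445 (1960).

[19] D. Cui, L. Mančinska, S. S. Nezhadi and D. E. Roberson, *Quantum perfect matchings*, arXiv:2502.05136.

[20] H. Barnum and E. Knill, J. Math. Phys. **43**, 2097 (2002).

[21] G. Vazquez-Vilar, A. Guillén i Fàbregas and S. Verdú, *The error probability of generalized perfect codes via the meta-converse*, IEEE Trans. Inf. Theory **65** (2019).

[22] M. Nussbaum and A. Szkoła, Ann. Statist. **37**, 1040 (2009).

[23] P.-N. Chen, H.-Y. Lin and S. M. Moser, IEEE Trans. Inf. Theory **59**, 7346 (2013).

## Appendix A: The converse in Theorem 1

We combine Plotkin's averaging with a reduction to classical hypothesis testing in the manner of Nussbaum and Szkoła [22]. Fix any POVMs in Eq. (6), and put $\vartheta=M/(2(M-1))$.

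**Some pair of messages is close.** For $m\ne m'$, the numbers $q_{mm'}(x,x')=\tau(E^m_xE^{m'}_{x'})$ form a probability distribution. The operators $T^m_i=\sum_x(-1)^{x_i}E^m_x$ are Hermitian contractions. From $\tau\big((\sum_mT^m_i)^2\big)\ge0$ we get
$$\sum_{m\ne m'}\tau(T^m_iT^{m'}_i)\ge-M.$$
Under $q_{mm'}$, the probability that $x_i\ne x'_i$ is $\frac12\big(1-\tau(T^m_iT^{m'}_i)\big)$. Hence some pair $m,m'$ has expected Hamming distance at most $n\vartheta$. Write $q$ for its distribution. By Markov's inequality, the distance is at most $n\vartheta+1$ with $q$-probability at least $1/(n+1)$.

**Close pairs are confused.** Let $E,F,\Lambda$ be operators between $0$ and $\mathbb 1$. Insert $\mathbb 1=(\mathbb 1-\Lambda)+\Lambda$ into $\sqrt E\sqrt F$ and use the triangle inequality for the Hilbert-Schmidt norm. This gives $\sqrt{\tau(EF)}\le\sqrt{\tau(E(\mathbb 1-\Lambda))}+\sqrt{\tau(F\Lambda)}$, and so
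$$\tau(E(\mathbb 1-\Lambda))+\tau(F\Lambda)\ge\tfrac12\tau(EF).\tag{9}$$

Fix $y$ and put $\Lambda=\Lambda^y_m$. Since $\mathbb 1-\Lambda^y_{m'}\ge\Lambda$, this output contributes at least $\tau(A^y_m(\mathbb 1-\Lambda))+\tau(A^y_{m'}\Lambda)$ to $M(1-S)$.

As $x$ varies, $\mathcal N^n(y|x)$ takes at most $V=(n+1)^{2|Y|}$ values. For two such values $v,v'$, let $E$ be the sum of the $E^m_x$ with likelihood $v$, and $F$ the sum of the $E^{m'}_{x'}$ with likelihood $v'$. Then $A^y_m\ge vE$ and $A^y_{m'}\ge v'F$. By Eq. (9), the contribution of $y$ is at least $\frac12\min\{v,v'\}\,\tau(EF)$.

Averaging over $(v,v')$ and summing over $y$ gives
$$M(1-S)\ge\frac1{2V^2}\sum_{x,x'}q(x,x')\,\omega(x,x')\ge e^{-n\vartheta B-o(n)}.$$
The last step uses Eq. (1) and reversibility. The $o(n)$ term does not depend on the dimension or the POVMs. $\square$

## Appendix B: Three messages when $B<C<2B$

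Suppose, for a contradiction, that one ebit fails to help for infinitely many $n$. For each such $n$ take an optimal code $(x_1,x_2,x_3)$, viewed as a list of $n$ columns in $\{0,1\}^3$. Pass to a subsequence along which the frequencies of the eight columns converge. All frequencies below are these limits.

### B.1 The shape of optimal codes

Consider two words with fractions $\alpha$ and $\beta$ of positions equal to $(0,1)$ and $(1,0)$. Their exponent in Eq. (1) is
$$\Delta(\alpha,\beta)=\max_s\big[\alpha\mu(s)+\beta\mu(1-s)\big]\le B(\alpha+\beta)+(C-B)|\alpha-\beta|.\tag{10}$$
The inequality follows from $\mu\le C$ and $\mu(s)+\mu(1-s)\le2B$. Equality holds if $\alpha=\beta$ or $\alpha\beta=0$. If $\mu$ is strictly concave, it holds only then, because otherwise $s=\frac12$ would have to maximize $\mu$.

Put $\mathcal E_*=2BC/(2B+C)$. Give each of the columns $001$ and $010$ frequency $\mathcal E_*/(2B)$, and give $011$ the remaining frequency $\mathcal E_*/C-\mathcal E_*/(2B)$. All three pair exponents then equal $\mathcal E_*$. By Eqs. (1) and (2), the limiting pair exponents $\Delta_{ij}$ of our optimal codes are all at least $\mathcal E_*$.

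Let $\nu_j$ be the frequency of columns in which word $j$ differs from both other words. Let $\delta_j$ be the frequency of such columns where word $j$ carries 1, minus the frequency of those where it carries 0. For the pair $(i,j)$ we have $\alpha+\beta=\nu_i+\nu_j$ and $\alpha-\beta=\delta_j-\delta_i$.

Label the words so that $\delta_1\le\delta_2\le\delta_3$. Since $\delta_3-\delta_1\le\nu_1+\nu_3$, Eq. (10) gives
$$2\mathcal E_*\le\Delta_{12}+\Delta_{23}\le2B\nu_2+C(\nu_1+\nu_3),\qquad\mathcal E_*\le\Delta_{13}\le C(\nu_1+\nu_3).$$
Adding $(2B-C)/C>0$ times the second chain to the first yields $2B\le2B(\nu_1+\nu_2+\nu_3)\le2B$. So every inequality used is an equality. In particular,
$$\delta_1=-\nu_1,\qquad\delta_3=\nu_3,\qquad\nu_2=\mathcal E_*/(2B).$$
The only columns that can have positive frequency are therefore $011$, $001$, $010$ and $101$. Their frequencies are $\nu_1$, $\nu_3$, $u$ and $u'$, where $u+u'=\nu_2>0$. From $\mathcal E_*\le\Delta_{12}\le C(\nu_1+\nu_2)$ we get $\nu_1\ge\mathcal E_*/C-\mathcal E_*/(2B)>0$. Likewise $\nu_3>0$.

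Exchanging the names of the two input letters and of words 1 and 3 swaps $u$ and $u'$. So we may assume $u>0$. **The columns $001$, $010$ and $011$ then all have positive frequency.**

If $\mu$ is strictly concave, we can say more. The pair $(2,3)$ has $(\alpha,\beta)=(\nu_3+u',u)$, so equality in Eq. (10) forces $u=\nu_3+u'$. The pair $(1,2)$ has $(\alpha,\beta)=(\nu_1+u,u')$ with $\alpha>\beta$, which forces $u'=0$. Thus in the strictly concave case
$$u'=0,\qquad u=\nu_3=\frac{\mathcal E_*}{2B},\qquad\nu_1=\frac{2B-C}{C}\,\nu_3.\tag{11}$$

### B.2 The strategy

Take $\ell=\lfloor\kappa n\rfloor$ for a small constant $\kappa>0$. Choose four disjoint sets of $\ell$ coordinates: $I$ among the columns $001$, $J$ among the columns $010$, and $I',J'$ among the columns $011$.

Let $\tilde x_2$ be $x_2$ with its letters on $I\cup I'$ flipped. Let $\tilde x_3$ be $x_3$ with its letters on $J\cup J'$ flipped. Swapping the coordinates $I$ and $I'$ exchanges $x_2$ with $\tilde x_2$ and fixes the other three words. Swapping $J$ and $J'$ does the same for $x_3$ and $\tilde x_3$. So all four codes formed from these alternatives are optimal.

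Alice sends $x_1$ for message 1. For message 2 she measures $\sf Z$ on one ebit to choose between $x_2$ and $\tilde x_2$. For message 3 she measures $\sf X$ to choose between $x_3$ and $\tilde x_3$.

Fix an output $y$. Let $c$ be the likelihood of $x_1$. Let $a\ge a'$ be the two likelihoods for message 2, and $b\ge b'$ those for message 3.

Let $e_{\rm Cl}(y)$ be the sum of the three likelihoods minus the largest, averaged over the four codes. Then $\sum_ye_{\rm Cl}(y)=3\varepsilon_{\rm Cl}(n,3)$. Let $e_{\rm Q}(y)$ be the minimum of $\sum_m\tau(A^y_m(\mathbb 1-\Lambda^y_m))$ over Bob's measurements. It suffices to show that $\sum_ye_{\rm Q}(y)<\sum_ye_{\rm Cl}(y)$.

Define
$$g(y)=\frac{\min\{a,b\}^2}{\max\{a,b\}},\qquad t(y)=\max\big\{\min\{a,b,c\},\,\min\{a',b\},\,\min\{a,b'\}\big\},$$
with $g=0$ if $a=b=0$. We claim that
$$e_{\rm Q}(y)\le e_{\rm Cl}(y)-\tfrac1{12}g(y)+3t(y).\tag{12}$$
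By symmetry, assume $a\ge b$.

*Case $t\ge b/2$.* Bob measures $\sf Z$ and chooses the likelier of messages 1 and 2. This gives $e_{\rm Q}\le e_{\rm Cl}+b$. Since $g\le b\le2t$, Eq. (12) follows.

*Case $t<b/2$.* Then $c,a',b'\le t$. Let $\Pi$ and $\Pi'$ be the eigenprojectors of $\sf Z$ and $\sf X$ that carry the likelihoods $a$ and $b$. Bob uses the Helstrom measurement for $a\Pi$ against $b\Pi'$. Since $\mathrm{Tr}\,\Pi\Pi'=\frac12$, Eq. (7) shows that these two terms contribute an error
$$\tfrac14\Big(a+b-\sqrt{a^2+b^2}\Big)\le\frac b4-\frac{b^2}{12a}.$$
The remaining terms contribute at most $c+\frac12(a'+b')\le2t$. One of the four codes has both likelihoods $a$ and $b$, so $e_{\rm Cl}\ge b/4$. This proves Eq. (12).

### B.3 The affine case

Here each letter is either erased or revealed, and both events have positive probability. If $x_2$ and $\tilde x_2$ are both consistent with $y$, then all of $I\cup I'$ is erased and their likelihoods are equal. Hence $a'\in\{0,a\}$, and likewise $b'\in\{0,b\}$.

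If $a'=a$ or $b'=b$, then at most one of the three operators $A^y_m$ is not a multiple of the identity. Bob measures in its eigenbasis and achieves $e_{\rm Cl}(y)$.

Otherwise $a,b>0$ and $a'=b'=0$. In this case $c=0$. If not, $y$ would be consistent with all three words of one of the four codes. It would then erase every non-constant column, which would give $a'=a$. So $t(y)=0$, and Eq. (12) gives $e_{\rm Q}(y)<e_{\rm Cl}(y)$.

An output of the second kind exists: erase exactly the positions where $x_2$ and $x_3$ differ. Summing over $y$ gives the required strict inequality.

### B.4 The strictly concave case

We show that $\sum_yt(y)$ is exponentially smaller than $\sum_yg(y)$. Let
$$Q(y)=Z^{-1}\sqrt{\mathcal N^n(y|x_2)\,\mathcal N^n(y|x_3)},$$
where $Z$ normalizes $Q$. This is a product distribution. On columns $011$ its factor is $\mathcal N(\cdot|1)$. On columns $001$ and $010$ its factor is proportional to $\sqrt{\mathcal N(\cdot|0)\mathcal N(\cdot|1)}$.

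Let $K$ and $\lambda$ be the means of $\ln[\mathcal N(\cdot|1)/\mathcal N(\cdot|0)]$ under these two factors. Then $K\in(0,\infty]$ and $\lambda=-\mu'(\frac12)$. We need two inequalities:
$$K>\lambda,\qquad(2B-C)K+C\lambda>0.\tag{13}$$

Both are clear if $K=\infty$. Otherwise $\mu(1)=0$ and $K=-\mu'(1)$, so the first is strict concavity. The second is clear if $\lambda\ge0$.

If $\lambda<0$, the maximizer $s_*$ lies in $(\frac12,1)$. The tangent to $\mu$ at $\frac12$ lies above $\mu$, and $\mu(0)\ge0$. This gives $|\lambda|\le2B$ and $C\le B+|\lambda|(s_*-\frac12)\le2Bs_*$. The tangent at 1 gives $C<K(1-s_*)$. Hence
$$(2B-C)K\ge2B(1-s_*)K>2BC\ge C|\lambda|,$$
which completes the proof of Eq. (13).

For $y$ drawn from $Q$ and $z\in\{x_1,\tilde x_2,\tilde x_3\}$, define
$$H=\ln\frac{\mathcal N^n(y|x_2)}{\mathcal N^n(y|x_3)},\qquad H_z=\ln\frac{\mathcal N^n(y|z)}{ZQ(y)}.$$
These are sums of $n$ independent terms. The terms of $H$ are bounded. The terms of $H_z$ are bounded above and may equal $-\infty$.

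By Eq. (11), the columns $001$ and $010$ are equally frequent, and only $o(n)$ columns differ from $001$, $010$ and $011$. So $H$ has mean $o(n)$ and variance $O(n)$. Leaving out those $o(n)$ columns, which add at most $o(n)$, the means of the other sums are
$$H_{x_1}:\ -n(\nu_1K+\nu_3\lambda)+o(n),\qquad H_{\tilde x_2},\,H_{\tilde x_3}:\ -\ell(K-\lambda)+o(n).$$
By Eqs. (11) and (13), each of these is at most a negative constant times $n$. If $K=\infty$, the same holds after replacing the value $-\infty$ by a sufficiently negative constant. Hoeffding's inequality therefore gives $\gamma>0$ such that, for large $n$ and all three $z$,
$$Q(H_z>-\gamma n)\le e^{-\gamma n}.$$

*The loss.* The quantity $t(y)$ is the largest of eight minima, one for each triple of words that contains a word of message 2 and a word of message 3. The two coordinate swaps map each such triple to some $(x_2,x_3,z)$. For these triples,
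$$\sum_y\min\{\mathcal N^n(y|x_2),\mathcal N^n(y|x_3),\mathcal N^n(y|z)\}\le Z\,\mathbb E_Q\min\{1,e^{H_z}\}\le2Ze^{-\gamma n}.$$
Hence $\sum_yt(y)\le16Ze^{-\gamma n}$.

*The gain.* With $Q$-probability tending to 1, we have $|H|=o(n)$ and $H_z\le-\gamma n$ for all three $z$. For such $y$, the larger likelihoods $a$ and $b$ are those of $x_2$ and $x_3$, and $g(y)=ZQ(y)e^{-3|H|/2}$. Hence $\sum_yg(y)\ge Ze^{-o(n)}$.

Summing Eq. (12) over $y$ now gives $\sum_ye_{\rm Q}(y)<\sum_ye_{\rm Cl}(y)$ for all large $n$ in the subsequence. This is the required contradiction. $\square$

## Appendix C: The Z-channel

The input 0 is always received as 0. The input 1 is received as 0 with probability $p\in(0,1)$ and as 1 otherwise. We show that one ebit helps with three messages for every $n\ge3$. Identify words with subsets of $\{1,\dots,n\}$.

**The classical bound.** Optimal codes for this case are known [23], and we need only the following short argument. Order the three words by size. The decoder that chooses the first word containing $y$ is a maximum-likelihood decoder. Message 2 fails with probability $p^{|x_2\setminus x_1|}$, and message 3 with probability at least $p^{|x_3\setminus x_2|}$. These two sets are disjoint, so
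$$3\varepsilon_{\rm Cl}(n,3)\ge p^{\lceil n/2\rceil}+p^{\lfloor n/2\rfloor}.\tag{14}$$

**A one-ebit protocol that meets it.** Choose distinct sets $T_0,T_1\subseteq\{1,\dots,n-1\}$ of size $\lfloor n/2\rfloor$.

- For message 1, Alice sends $\varnothing$.
- For message 2, she measures $\sf Z$, obtains $j\in\{0,1\}$, and sends the complement of $T_j$.
- For message 3, she measures $\sf X$. She sends $\{1,\dots,n\}$ on outcome $+$ and $\{1,\dots,n-1\}$ on outcome $-$.

Bob measures $\sf Z$ and obtains $j$. He guesses 1 if $y=\varnothing$, guesses 3 if $y$ meets $T_j$, and guesses 2 otherwise. The three error probabilities are $0$, $p^{\lceil n/2\rceil}$ and $p^{\lfloor n/2\rfloor}$, which meets Eq. (14).

**The improvement.** Take $i\in T_1\setminus T_0$ and $y=\{i,n\}$. Then $A_1^y=0$, $A^y_2=v|0\rangle\langle0|$ and $A^y_3=v'|+\rangle\langle+|$, with $v,v'>0$. At this output the decoder above contributes $\frac14(2v+v')$ to $3S$. The Helstrom measurement contributes $\frac14\big(v+v'+\sqrt{v^2+v'^2}\big)$, which is strictly more. Changing Bob's measurement at this one output therefore beats every classical code. $\square$
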